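\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\bR{{\mathbf R}}
\def\bS{{\mathbf S}}
\def\bK{{\mathbf K}}
\def\bE{{\mathbf E}}
\def\X{{\cal X}}
\def\T{{\cal T}}
\def\G{{\cal G}}
\def\Tr{\mathop{\rm Tr}}
\def\qed{\ \hfill$\square$\par\smallskip}

\title{On Cubic Monotone Vector Fields Which Are Not Well-Structured}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Juditsky and Nemirovski reduce a monotone variational inequality to a conic problem whenever its operator has a conic representation, and they supply a semidefinite representation for every rational monotone field on a segment. We ask whether polynomial monotone fields of several variables are representable too, if necessary after adding a few new cones. The answer is negative from degree three on. With a convex quartic form $M$ on $\bR^d$ we associate a cubic monotone field on a compact spectrahedron, and we show that it is semidefinite representable if and only if $M$ is a sum of squares. For properly chosen $M$, the field cannot be represented by semidefinite cones of any size together with any tame (e.g., semialgebraic, exponential, power) cones of dimension up to a constant fraction of $d$. Moreover, its semidefinite approximations of a fixed absolute accuracy have size $\Omega(\exp\{d^{1/7}\})$.
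\end{abstract}

\section{Introduction}
Modelling systems convert a convex program into a conic one by applying fixed rules to a library of representable sets and functions. Developing \cite[Section 7.4]{NN}, Juditsky and Nemirovski \cite{JN} built such a calculus for variational inequalities (VI's) with monotone operators. Their library contains affine fields and fields derived from representable convex or convex-concave functions. It also contains one item of a different nature: {\sl every} nondecreasing rational function without poles on a segment is semidefinite representable. Here monotonicity and the algebraic form of the field are all that is assumed.

Does this remain true in several variables, at least for polynomial fields on representable domains? Since the family of cones is a parameter in \cite{JN}, the question has a second half. If semidefinite cones are not enough, can the gap be closed by adding finitely many further cones, as was done for logarithms and powers?

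Much is known about the corresponding questions for convex sets. Compact convex semialgebraic sets with smooth positively curved boundary are semidefinite, and even conic quadratic, representable \cite{HN,Sch25}, while general convex semialgebraic sets are not \cite{Sch18}; see also \cite{Faw}. Obstructions to representations by products of low-dimensional cones are given in \cite{Ave,Sau20}; they do not allow for an additional semidefinite factor of arbitrary size. Lower bounds on the size of semidefinite representations were obtained in \cite{LRS}, and exponential bounds are now available for approximate constraint satisfaction \cite{KL} and for the matching polytope \cite{OAI}; see also \cite{BI}. A bad convex set gives rise to a bad monotone field, namely the gradient of the squared distance to the set, but this field is not polynomial. We know of no earlier example of a polynomial monotone field on a representable domain which has no semidefinite representation. Note that a representation of a field need not describe any particular set: every set lying between two prescribed ones will do, and all of them have to be ruled out.

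Our goal is to answer both halves of the question by a single construction, a cubic monotone field $F_M$ associated with a convex quartic form $M$ of $d$ variables.
\begin{itemize}
\item In Section \ref{exact} we show that $F_M$ is semidefinite representable exactly when $M$ is a sum of squares, and that exponential and power cones do not change this (Proposition \ref{iff}). For suitable $M$, no tame cones of dimension $\leq cd$ help, $c>0$ being an absolute constant (Proposition \ref{nocones}). Thus {\sl no finite list of tame cones, added to the semidefinite ones, covers cubic monotone fields.}
\item In Section \ref{approx} we show that $M$ can be chosen so that, in addition, approximate representations of $F_M$ are exponentially large (Proposition \ref{size}).
\end{itemize}
The degree cannot be lowered (Remark \ref{quad}). The longer derivations are placed in the appendix.

Several ideas are borrowed. The passage between representations and factorizations is that of \cite{Yan,GPT}. Expanding a factorization at a generic point is due to Scheiderer \cite{Sch18}, in the elementary form given by Fawzi \cite{Faw}. Convex forms which are not sums of squares were discovered by Blekherman \cite{Ble}. The sources for Section \ref{approx} are indicated there.

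\section{Preliminaries}\label{prelim}
$\bullet$ We consider sets $\T=\{z:\exists w:\,a-Az-Bw\in\bK\}$ given by conic constraints on cones
\begin{equation}\label{cone}
\bK=\bS^r_+\times\bK_1\times...\times\bK_J,
\end{equation}
where $\bS^r_+$ is the cone of positive semidefinite $r\times r$ matrices and the {\sl extra cones} $\bK_j$ are closed convex cones. Any number of rays, Lorentz cones and semidefinite cones can be absorbed into the first factor. The {\sl size} of the constraint is $r+\sum_j\dim\bK_j$.

\noindent$\bullet$ A set or a map is called {\sl tame} if it is definable in a fixed o-minimal expansion of the real field containing the exponential function, e.g., $\bR_{\rm an,exp}$. Semialgebraic cones, the exponential cone, all power cones, and their duals are tame. We use the following facts \cite{vdDM}: tameness is preserved by first order definitions; a tame family of nonempty sets has a tame selection; a tame map on an open set is C$^4$ on a dense open subset.

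\noindent$\bullet$ Let $F$ be a continuous monotone vector field on a convex compact subset $\X$ of a Euclidean space. For $x,y\in\X$ put
$$
z_x=[\langle F(x),x\rangle;F(x);x],\qquad \ell_y([t;g;\xi])=t-\langle g,y\rangle-\langle F(y),\xi-y\rangle,
$$
so that
$$
\ell_y(z_x)=S_F(x,y):=\langle F(x)-F(y),x-y\rangle\geq0.
$$
Following \cite[Section 4.2]{JN}, the constraint defining $\T$ is a {\sl representation} of $(F,\X)$ if $\T$ contains all $z_x$, is stable under increasing $t$, and all its points satisfy $\xi\in\X$ and $\ell_y\geq0$, $y\in\X$. An {\sl almost representation} has to contain, instead of $z_x$, only the points $z_x+[\epsilon;0;0]$ with $\epsilon>0$.

Our negative results need less. Given $\eta\geq0$, we speak of an {\sl $\eta$-representation} when
$$
z_x\in\mathop{\rm cl}\T\ \ \forall x\in\X,\qquad \ell_y(z)\geq-\eta\ \ \forall(z\in\T,\,y\in\X).
$$
Representations and almost representations are $0$-representations.

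The next statement adapts the factorization theorem of \cite{Yan,GPT}; see Appendix \ref{appfact} for the proof.
\begin{proposition}\label{fact}
{\rm(i)} If $(F,\X)$ has an $\eta$-representation on the cone {\rm(\ref{cone})}, then on $\X\times\X$
\begin{equation}\label{factor}
S_F(x,y)+\eta=\Tr(A(x)B(y))+\sum_{j=1}^Jk_j(x,y),\qquad k_j(x,y)=\langle a_j(x),b_j(y)\rangle\geq0,
\end{equation}
with $A(x),B(y)\in\bS^{r+1}_+$ and $a_j(x),b_j(y)\in\bR^{\dim\bK_j}$. When $F$, $\X$ and all $\bK_j$ are tame, $A,B,a_j,b_j$ can be chosen tame.

{\rm(ii)} If $S_F(x,y)=\Tr(A(x)B(y))$ with $A(x),B(y)\in\bS^r_+$, then $(F,\X)$ is represented by one $r\times r$ matrix inequality, linear constraints, and the constraint $\xi\in\X$.
\end{proposition}

\begin{remark}\label{quad}{\rm
Let $F$ be a monotone polynomial field of degree $\leq2$ on a semidefinite representable $\X\subset\bR^n$ with nonempty interior. Since $F'$ is affine,
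$$
S_F(x,y)=\tfrac12(x-y)^TF'(x)(x-y)+\tfrac12(x-y)^TF'(y)(x-y).
$$
For $x\in\X$, the first term is a nonnegative quadratic function of $y\in\bR^n$, so it equals $\Tr(A_1(x)[1;y][1;y]^T)$ with $A_1(x)\succeq0$. The second term is symmetric to the first. Thus (ii) applies with $r=2n+2$.}
\end{remark}

\section{Exact representations}\label{exact}
\subsection{The field}
We identify a quartic form $M(u)$ on $\bR^d$ with the symmetric 4-linear form $M(\cdot,\cdot,\cdot,\cdot)$ such that $M(u)=M(u,u,u,u)$. For $W\in\bS^d$, $M(W,\cdot,\cdot)$ is defined by linearity from $M(zz^T,\cdot,\cdot)=M(z,z,\cdot,\cdot)$. Convexity of $M$ means that
\begin{equation}\label{convex}
M(C,h,h)\geq0\quad\forall(C\succeq0,\ h\in\bR^d).
\end{equation}
Our domain is the set of first and second moments of probability distributions on the unit ball,
$$
\X=\{(u,W)\in\bR^d\times\bS^d:\ W\succeq uu^T,\ \Tr W\leq1\}.
$$
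It is a compact spectrahedron of dimension $n=d(d+3)/2$. Given a convex quartic form $M$, let $\psi(u,W)=3M(W,u,u)-\frac12M(u)$ and
\begin{equation}\label{field}
F_M(u,W)=[\nabla_u\psi;-\nabla_W\psi]=\big[\,6M(W,u,\cdot)-2M(u,u,u,\cdot)\,;\ -3M(u,u,\cdot,\cdot)\,\big].
\end{equation}
This is the field of a zero-sum game in which the players' choices $u$ and $W$ are coupled by the constraint $(u,W)\in\X$.

In the quadratic form of the Jacobian of $F_M$ the mixed terms cancel, so its value on a direction with $u$-component $h$ is $6M(W-uu^T,h,h)$. Let $x=(u,W)$ and $x'=(u',W')$ belong to $\X$, and put $h=u-u'$, $C=W-uu^T$, $C'=W'-u'u'^T$. At the point $tx+(1-t)x'$ the corresponding matrix is $tC+(1-t)C'+t(1-t)hh^T$. Integrating over $t\in[0,1]$, we get
\begin{equation}\label{slack}
S_{F_M}(x,x')=M(h)+3M(C,h,h)+3M(C',h,h).
\end{equation}
By (\ref{convex}), $F_M$ is monotone on $\X$. At the points $x(u)=(u,uu^T)$, $\|u\|_2\leq1$, relation (\ref{slack}) becomes
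\begin{equation}\label{key}
S_{F_M}(x(u),x(v))=M(u-v).
\end{equation}

\subsection{Main observation}
The right hand side of (\ref{key}) vanishes to order four on the whole diagonal. Hence it can be read off a factorization near any diagonal point, in particular near one where the factors are smooth. Below, the {\sl rank} of a function $k(u,v)$ is the least number of terms in an expansion $k=\sum_if_i(u)g_i(v)$.

\begin{proposition}\label{main}
Let $(F_M,\X)$ have a $0$-representation on a cone {\rm(\ref{cone})} with tame extra cones. Then $M=q_0+q_1+...+q_J$, where $q_0$ is a sum of squares of quadratic forms and, for $j\geq1$, $q_j$ is a nonnegative quartic form such that $q_j(u-v)$ has rank $\leq\dim\bK_j$.
\end{proposition}
{\bf Proof.} By (\ref{key}) and Proposition \ref{fact}, for $u,v$ in the unit ball
$$
M(u-v)=\|A(u)^{1/2}B(v)^{1/2}\|_F^2+\sum_jk_j(u,v),\qquad k_j(u,v)=\langle a_j(u),b_j(v)\rangle\geq0,
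$$
with tame factors. Choose an interior point $w$ of the ball near which $A^{1/2}$ and all $a_j,b_j$ are C$^4$. Each term on the right lies between $0$ and $M(u-v)$.

An entry $f(h)$ of $A(w+h)^{1/2}B(w)^{1/2}$ is C$^2$ near $0$ and satisfies $f(h)^2\leq M(h)$. Therefore $\epsilon^{-2}f(\epsilon h)$ converges to a quadratic form as $\epsilon\to0$. Let $q_0$ be the sum of squares of these forms.

Similarly, $k_j$ is C$^4$ near $(w,w)$ and vanishes there to order four, so $\epsilon^{-4}k_j(w+\epsilon u,w+\epsilon v)$ converges to a polynomial $\pi_j(u,v)$ with $0\leq\pi_j(u,v)\leq M(u-v)$. For fixed $h$, the polynomial $v\mapsto\pi_j(v+h,v)$ is bounded, hence constant. Thus $\pi_j(u,v)=q_j(u-v)$ with a nonnegative quartic form $q_j$. An upper bound on the rank is expressed by vanishing of minors and survives pointwise limits. It remains to evaluate the above identity at $(w+\epsilon h,w)$, divide by $\epsilon^4$, and let $\epsilon\to0$. \qed

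\subsection{Semidefinite, exponential and power cones}
\begin{proposition}\label{iff}
For a convex quartic form $M$ the following are equivalent:
\begin{itemize}
\item[{\rm(a)}] $M$ is a sum of squares;
\item[{\rm(b)}] $(F_M,\X)$ has a semidefinite representation;
\item[{\rm(c)}] $(F_M,\X)$ has an almost representation with tame extra cones of dimension $\leq4$.
\end{itemize}
\end{proposition}
{\bf Proof.} Assume (a). Then $M(u-u')$ is a sum of squares of polynomials in $(u,u')$, and such a square can be written as $\langle f(u),g(u')\rangle^2=\Tr(f(u)f(u)^Tg(u')g(u')^T)$. For fixed $x$, the second term in (\ref{slack}) is a nonnegative quadratic function of $u'$, and it factorizes as in Remark \ref{quad}. The third term is symmetric to the second. Proposition \ref{fact}.ii yields (b), which clearly implies (c).

Assume (c) and apply Proposition \ref{main}. If $q_j(e)\neq0$ for some $j\geq1$ and some $e$, then $q_j(se-te)=q_j(e)(s-t)^4$ has rank 5, which is impossible. Hence $M=q_0$. \qed

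\subsection{Cones of bounded dimension}\label{random}
To exclude larger cones we need a convex form which is far from being a sum of squares. Let $G\in(\bR^d)^{\otimes4}$ have independent ${\cal N}(0,1)$ entries, and let $H$ be its symmetrization. We treat 4-tensors also as $d^2\times d^2$ matrices, with spectral norm $\|\cdot\|$ and Frobenius norm $\|\cdot\|_F$. Let $\G$ be the closed set of those $G$ for which
\begin{equation}\label{good}
\max_{\|z_i\|_2\leq1}|H(z_1,z_2,z_3,z_4)|\leq10\sqrt d,\qquad\|H\|\leq3d,\qquad\|H\|_F^2\geq d^4/48.
\end{equation}
For large $d$ we have
\begin{equation}\label{prob}
{\rm Prob}\{G\notin\G\}\leq e^{-d}.
\end{equation}
\begin{quote}
Indeed, the first quantity in (\ref{good}) is at most twice the maximum of $|\langle G,z_1\otimes...\otimes z_4\rangle|$ over a $\frac18$-net of the sphere, which can be taken with $\leq17^d$ points. So the first bound fails with probability $\leq2\cdot17^{4d}e^{-25d/2}\leq2e^{-1.1d}$. Next, $H$ is the average of 24 standard Gaussian $d^2\times d^2$ matrices, each of norm $>3d$ with probability $\leq e^{-d^2/2}$. Finally, $\|H\|_F^2$ is $\chi^2$-distributed with ${d+3\choose4}\geq d^4/24$ degrees of freedom, so the third bound fails with probability $e^{-\Omega(d^4)}$.
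\end{quote}
Put
\begin{equation}\label{MG}
M_G(u)=\|u\|_2^4+\frac{H(u)}{60\sqrt d}.
\end{equation}
For $G\in\G$ we have $M_G(u)\leq\frac76\|u\|_2^4$ and
\begin{equation}\label{strict}
M_G(z,z,h,h)\geq(\tfrac13-\tfrac16)\|z\|_2^2\|h\|_2^2,
\end{equation}
so that $M_G$ is convex.

\begin{proposition}\label{nocones}
For all large enough $d$ and all $G\in\G$, the cubic monotone field $F_{M_G}$ on $\X$ has no $0$-representation whose extra cones are tame and of dimension $\leq10^{-11}d$, whatever be their number and the size of the semidefinite factor.
\end{proposition}
{\bf Proof.} Let $\xi\sim{\cal N}(0,I_d)$ and $\tau=6000\,d^{-3/2}$. On quartic forms consider the linear functional
$$
\Gamma(q)=\bE\,q(\xi)-\tau\langle H,q\rangle.
$$
We show that $\Gamma(M_G)<0$, while $\Gamma$ is nonnegative on every summand allowed by Proposition \ref{main}.

\noindent{\bf1$^o$.} The inner product of $H$ with the form $\|u\|_2^4$ is $\langle H,I_d\otimes I_d\rangle\geq-3d^2$, and $\bE M_G(\xi)\leq\frac76d(d+2)\leq2d^2$. Hence, for large $d$,
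$$
\Gamma(M_G)\leq2d^2+3d^2\tau-\frac{\tau d^4}{48\cdot60\sqrt d}=18000\sqrt d-\frac{d^2}{12}<0.
$$
{\bf2$^o$.} For $q(u)=(u^TQu)^2$ with $Q\in\bS^d$ we have $\Gamma(q)\geq(2-3d\tau)\|Q\|_F^2\geq0$ when $d$ is large.

\noindent{\bf3$^o$.} Let $q\geq0$, and let $q(u-v)$ have rank $N\leq10^{-11}d$. The part of $q(u-v)$ of bidegree $(2,2)$ is $6q(u,u,v,v)$. Its coefficients form a submatrix of the matrix of coefficients of $q(u-v)$, so $q$ has rank $\leq N$ as a $d^2\times d^2$ matrix. Consequently $|\langle H,q\rangle|\leq3d\sqrt N\|q\|_F$.

The degree four Hermite component of $q(\xi)$ has $L_2$ norm $\sqrt{24}\|q\|_F$. By hypercontractivity $\|q\|_{L_4}\leq9\|q\|_{L_2}$ (see \cite{OD}), whence $\|q\|_{L_2}\leq81\|q\|_{L_1}$ by H\"older's inequality. Since $q\geq0$, we obtain $\|q\|_F\leq17\,\bE q(\xi)$, and
$$
\Gamma(q)\geq\big(1-17\cdot18000\sqrt{N/d}\,\big)\bE q(\xi)\geq0.\eqno{\square}
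$$

\paragraph{Discussion.} Some semialgebraic cone of dimension $2n+2$ does represent $F_M$: homogenize the set $\{[t;g;\xi]:\xi\in\X,\ \ell_y\geq0\ \forall y\in\X\}$. Proposition \ref{nocones} says that a tame representation cannot avoid an extra cone of dimension $\Omega(\sqrt n)$. The statement concerns the field and not an individual VI. By the calculus of \cite{JN}, a representation would serve all VI's obtained by adding representable fields to $F_M$ and restricting the domain.

\subsection{Illustrations}
{\bf A.} Saunderson \cite{Sau23} constructed an explicit convex quartic form of $272$ variables which is not a sum of squares. By Proposition \ref{iff}, formula (\ref{field}) turns it into an explicit cubic monotone field in dimension $37400$ which cannot be represented by linear, Lorentz, semidefinite, exponential and power cones.

\noindent{\bf B.} The matrix inequality in the description of $\X$ is not essential. Let $G\in\G$, and consider the matrices $C\in\bS^d$ with $\|C\|_F=1$ which violate at least one of the conditions $M_G(C,\cdot,\cdot)\succ0$, $\Tr C>\frac12$. They form a compact set which, by (\ref{strict}), does not meet $\bS^d_+$. This set is therefore covered by finitely many sets $\{C:e_i^TCe_i<0\}$. It follows that
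$$
\X^+=\{(u,W):\ (e_i^Tu)^2\leq e_i^TWe_i\ \forall i,\ \ \Tr W\leq1\}\supset\X
$$
is a convex compact set on which, by (\ref{slack}), $F_{M_G}$ is still monotone. Our negative results use only the points $x(u)$, so they hold on the conic quadratic domain $\X^+$ as well. Curvature of the boundary is used in (\ref{key}), and we leave open whether a similar example exists on a polytope.

\section{Approximate representations}\label{approx}
A function outside the scope of a solver is often replaced with a representable approximation, and one may try the same with $F_M$. Suppose that a monotone field $\widetilde F$ with $\|\widetilde F-F_M\|_2\leq\delta$ on $\X$ is almost represented by $\T$. Since $\X$ lies in the ball of radius $\sqrt2$, the set $\T+\{[t;g;0]:|t|\leq\sqrt2\delta,\|g\|_2\leq\delta\}$ is a $6\delta$-representation of $F_M$, of size larger by $n+3$. It is thus enough to bound the size of $\eta$-representations.

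For $G\in\G$ and $x,y,y'\in\X$, the quantity $|\langle F_{M_G}(x),y-y'\rangle|$ is bounded by an absolute constant, by (\ref{good}). So $\eta$ is a relative accuracy on the scale of the dual gap function.

\begin{proposition}\label{size}
There are absolute constants $\eta,c>0$ such that for every large enough $d$ some $G\in\G$ has the following property. Every $\eta$-representation of $(F_{M_G},\X)$ whose extra cones, tame or not, have dimension $\leq N$ is of size at least
$$
c\exp\{d^{1/7}/(N+1)\}.
$$
In particular, semidefinite $\eta$-representations are of size at least $c\exp\{d^{1/7}\}$.
\end{proposition}
The {\sl psd rank} of a function $h(u,v)$ is the least $r$ such that $h(u,v)=\Tr(A(u)B(v))$ with $A(u),B(v)\in\bS^r_+$. Let
$$
\kappa=10^{-10},\qquad\Omega=\{\pm d^{-1/2}\}^d,\qquad h_G(u,v)=M_G(u-v)+\kappa^2\quad(u,v\in\Omega).
$$
We make no attempt to optimize the constants. For $G\in\G$ we have $0\leq h_G\leq20$.

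\begin{lemma}\label{rank}
For every large enough $d$ there is $G\in\G$ such that the psd rank of $h_G$ exceeds $\exp\{d^{1/7}\}$.
\end{lemma}
The proof is in Appendix \ref{apprank}. If all $h_G$ had small psd rank, then after adding a little noise they would be close to sums of squares of low degree in $(u,v)$, and after adding noise to $G$, of low degree in $G$ as well. Such a certificate does not notice a suitable shift of $G$ which makes $h_G$ negative on average.

Replacing a factorization with a low degree sum of squares is the strategy of \cite{LRS}, and noise also underlies the exponential bounds of \cite{KL}. Testing a certificate against a truncated likelihood ratio is the pseudo-calibration idea of \cite{BHK,HKP}; see also \cite{KWB}. We claim no novelty for these principles, and we prove the form of them that we need.

\smallskip\noindent
{\bf Proof of Proposition \ref{size}.} Take $G$ from Lemma \ref{rank} and $\eta=\kappa^2/2$, and consider an $\eta$-representation of size $s$. By (\ref{factor}) and (\ref{key}), $h_G=\eta+\Tr(A(u)B(v))+\sum_jk_j(u,v)$, where $0\leq k_j\leq20$ and $k_j$ has rank $\leq N$. When $J=0$, the psd rank of $h_G$ is thus at most $s+2$.

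Otherwise put $\epsilon=\eta/J$ and fix $j$. Equip the span of the functions $k_j(u,\cdot)$, $u\in\Omega$, with the uniform norm. Let ${\cal B}$ be its unit ball and $Z$ the convex hull of these functions. The set $Z+\epsilon{\cal B}$ contains an $\epsilon$-net ${\cal F}$ of itself with at most $(3+40/\epsilon)^N$ elements. From $Z+\epsilon{\cal B}\subset{\rm Conv}\,{\cal F}+\epsilon{\cal B}$ we get, comparing support functions, $Z\subset{\rm Conv}\,{\cal F}$. So every $k_j(u,\cdot)+\epsilon$ is a convex combination of the nonnegative functions $f+\epsilon$, $f\in{\cal F}$, and $k_j+\epsilon$ has psd rank $\leq|{\cal F}|$. Summing over $j$,
$$
\exp\{d^{1/7}\}<r+1+J(3+40J/\eta)^N\leq(s/c)^{N+1}
$$
with an absolute constant $c>0$. \qed

\appendix
\section{Derivations for Section \ref{prelim}}\label{appfact}
{\bf Verifying (i).} Let $\Phi$ be the smallest face of $\bK$ containing the slacks $a-Az-Bw$ of all feasible pairs $(z,w)$. It is a product $\Phi_0\times...\times\Phi_J$ of faces, where $\Phi_0$ is isomorphic to $\bS^{r'}_+$ with $r'\leq r$, and some slack lies in its relative interior. By conic duality in the linear span of $\Phi$, for every $y\in\X$ there are $B_0(y)\in\bS^{r'}_+$, $b_j(y)\in\Phi_j^*$ and $\gamma(y)\geq0$ such that
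\begin{equation}\label{dual}
\ell_y(z)+\eta=\gamma(y)+\Tr(\zeta_0B_0(y))+\sum_j\langle\zeta_j,b_j(y)\rangle
\end{equation}
for every feasible pair $(z,w)$ with slack $(\zeta_0,...,\zeta_J)$.

Given $x\in\X$, take a sequence of feasible pairs with $z\to z_x$. All terms on the right of (\ref{dual}) are nonnegative, so for each $y$ they stay bounded along the sequence. Hence the projection of $\zeta_j$ onto the span of all $b_j(y)$ is bounded, and so is the compression of $\zeta_0$ onto the sum of the ranges of all $B_0(y)$. Let $a_j(x)$ and $A_0(x)$ be their limits along a subsequence. Then (\ref{factor}) holds with $A={\rm Diag}\{A_0,1\}$ and $B={\rm Diag}\{B_0,\gamma\}$.

In the tame case $\Phi$ is tame, being the intersection of $\bK$ with a subspace. The requirements on $(B_0(y),b_j(y),\gamma(y))$ then define a tame family of nonempty sets, and we make a tame selection. After that, the requirements that $A(x)\succeq0$ and that (\ref{factor}) hold for all $y$ define another such family, and we select again.

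\smallskip\noindent{\bf Verifying (ii).} Take
$$
\T=\{[t;g;\xi]:\ \xi\in\X,\ \exists(A\succeq0,\,t'\leq t):\ \ell_y([t';g;\xi])=\Tr(AB(y))\ \forall y\in\X\}.
$$
The linear equations involve finitely many variables, so a finite subsystem is equivalent to all of them. The required properties of $\T$ are immediate. \qed

\section{Derivations for Section \ref{approx}}\label{apprank}
\subsection{Smoothing positive semidefinite matrix functions}
Consider either a discrete cube with the uniform measure or a Euclidean space with the standard Gaussian measure. Let $R_z$ multiply the degree $k$ component of the Walsh, respectively Hermite, expansion by $z^k$, and let $P_t=R_{e^{-t}}$, $t\geq0$. Then $P_tf(x)=\bE f(\tilde x)$. On the cube, $\tilde x$ is obtained by flipping the coordinates of $x$ independently with probability $(1-e^{-t})/2$. In the Gaussian case, $\tilde x=e^{-t}x+\sqrt{1-e^{-2t}}\xi$ with standard Gaussian $\xi$. We use two classical facts, valid in both settings.
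\begin{itemize}
\item {\sl Hypercontractivity} (see \cite{OD}): $\|P_tf\|_{L_p}\leq\|f\|_{L_2}$ for $2\leq p\leq1+e^{2t}$. In particular, $\|f\|_{L_p}\leq(p-1)^{k/2}\|f\|_{L_2}$ for $p\geq2$ and $f$ in the degree $k$ component.
\item {\sl Weissler's theorem} \cite{Wei}: $R_z$ is a contraction of complex $L_4$ when $z$ belongs to the lens $|z\pm i/\sqrt3|\leq2/\sqrt3$, the interior of which is $\{z:|\arg\frac{1-z}{1+z}|<\pi/3\}$.
\end{itemize}

\begin{lemma}\label{smooth}
Let $t,\delta\in(0,1]$, and let $A(\cdot)$ be measurable with $0\preceq A\preceq I_r$. There is a finite sum $\widehat A=\sum_iY_i^TY_i$, with matrix polynomials $Y_i$ of degree $\leq C_t\ln^{5/2}(2r/\delta)$, such that every entry of $P_tA-\widehat A$ has $L_2$ norm $\leq\delta$. Here $C_t$ depends on $t$ only.
\end{lemma}
{\bf Proof. 1$^o$.} Let $\|f\|_{L_4}\leq1$ and $s>0$, and let $L$ be a positive integer. We claim that the $L_4$ distance from $P_sf$ to the polynomials of degree $<L$ is at most
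$$
\epsilon=\exp\{-2L\tanh^{3/2}(s/2)\}.
$$
On the cube this is the dual form of \cite[Theorem 11]{EI}; the following argument covers both settings. By density we may assume that $f$ is a polynomial. Let $g$, $\|g\|_{L_{4/3}}\leq1$, annihilate the polynomials of degree $<L$. The polynomial $z\mapsto\bE[gR_zf]$ is bounded by 1 on the lens and vanishes to order $L$ at $0$. With $\chi=\frac{1-z}{1+z}$, the map $z\mapsto(1-\chi^{3/2})/(1+\chi^{3/2})$ sends the lens conformally onto the unit disk and fixes $0$. At $z=e^{-s}$ we have $\chi=\tanh(s/2)$, and the Schwarz Lemma gives $|\bE[gP_sf]|\leq\epsilon$. The claim follows by the Hahn--Banach Theorem.

\noindent{\bf2$^o$.} Let $I=\lceil\log_4(2/\delta)\rceil$ and $s=t/I$. Define
$$
A_0=A,\qquad X_i=P_sA_{i-1},\qquad A_i=4(X_i-X_i^2),\qquad1\leq i\leq I.
$$
All these matrices lie between $0$ and $I_r$. Iterating the identity $P_sA_{i-1}=X_i^2+\frac14A_i$, we get
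$$
P_tA=\sum_{i=1}^I4^{1-i}P_{(I-i)s}(X_i^2)+4^{-I}A_I.
$$
By 1$^o$ there are symmetric matrix polynomials $Z_i$ of degree $<L$ whose entries are within $\epsilon$ of those of $X_i$ in $L_4$. The entries of $X_i^2-Z_i^2$ then have $L_2$ norm $\leq3r\epsilon$. Put $\widehat A=\sum_i4^{1-i}P_{(I-i)s}(Z_i^2)$. The entries of $P_tA-\widehat A$ have $L_2$ norm $\leq4r\epsilon+\delta/2$, which is $\leq\delta$ for some $L\leq C_t\ln^{5/2}(2r/\delta)$.

For a fixed realization of the noise, $\tilde x$ is affine in $x$. So $\widehat A$ is a mixture of squares of symmetric matrix polynomials of degree $<L$. Averaging their Gram matrices, we can write it as a finite sum of the required form. \qed

\subsection{Proof of Lemma \ref{rank}}
Assume that for arbitrarily large $d$ all $h_G$, $G\in\G$, have psd rank $\leq r:=\lfloor\exp\{d^{1/7}\}\rfloor$. Let $\bar h_G$ be obtained from $h_G$ by applying $P_{2\kappa}$ in $u$ and in $v$, and let $D=\lfloor d^{9/10}\rfloor$.

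\paragraph{1$^o$. Low degree in $(u,v)$.} Fix $G\in\G$. We first rescale the factorization, as in \cite{BDP}. Restrict all matrices to the sum of the ranges of the $A(u)$, and apply a congruence after which the unit matrix maximizes the determinant on ${\rm Conv}\{A(u):u\in\Omega\}$. Optimality gives $\Tr A(u)\leq r$, and $h_G\leq20$ gives $\Tr B(v)\leq20$. Thus we may write
$$
h_G(u,v)=20r\Tr(A(u)B(v)),\qquad0\preceq A(u),B(v)\preceq I_r.
$$
Lemma \ref{smooth} with $t=\kappa$ and $\delta=1/(40r^3d)$ provides $\widehat A,\widehat B$ built from polynomials of degree $\leq L$, where $2\leq L=O(d^{5/14})$ does not depend on $G$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree $\leq2L$. Since $h_G$ has degree $\leq4$,
$$
\bar h_G=20r\Tr\big((P_\kappa\Pi P_\kappa A)(u)\,(P_\kappa\Pi P_\kappa B)(v)\big).
$$
The entries of $\Pi P_\kappa A-\widehat A$ and $\Pi P_\kappa B-\widehat B$ have $L_2$ norm $\leq\delta$, and those of $\widehat A$ and $\Pi P_\kappa B$ have $L_2$ norm $\leq2$. Therefore
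$$
\bar h_G=20r\Tr\big(P_\kappa\widehat A(u)\,P_\kappa\widehat B(v)\big)+\sum_{i=1}^{2r^2}(P_\kappa f_i)(u)(P_\kappa g_i)(v),
$$
where $f_i,g_i$ have degree $\leq2L$ and, after balancing, $\|f_i\|_{L_2}^2=\|g_i\|_{L_2}^2\leq40r\delta$. The first term is a sum of squares of polynomials of degree $\leq2L$. Each product in the second becomes half a square when we add
$$
U_G(u)=\tfrac12\sum_i(P_\kappa f_i)^2(u),\qquad V_G(v)=\tfrac12\sum_i(P_\kappa g_i)^2(v).
$$
By hypercontractivity with $p=2+2\kappa$,
\begin{equation}\label{UV}
\|U_G\|_{L_{1+\kappa}}\leq1/d,\qquad\|V_G\|_{L_{1+\kappa}}\leq1/d.
\end{equation}
Let $\phi(u,v)$ be the vector of all $\pm1$-valued Walsh monomials of degree $\leq4L$ on $\Omega\times\Omega$; its dimension is $\nu\leq(2d+1)^{4L}$. We have obtained
\begin{equation}\label{cert}
{\bf1}_{\G}(G)\,\bar h_G(u,v)+U_G(u)+V_G(v)=\phi(u,v)^TQ(G)\phi(u,v),\qquad Q(G)\succeq0.
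\end{equation}
Averaging over $\Omega\times\Omega$ gives $\Tr Q(G)\leq22$.

For $G\notin\G$ put $Q=0$ and $U=V=0$, so that (\ref{UV}) and (\ref{cert}) hold for all $G$. On $\G$ the admissible triples $(Q,U,V)$ form nonempty compact sets with closed graph, so we may take them Borel in $G$.

\paragraph{2$^o$. Low degree in $G$.} From now on $P$ stands for $P_{\ln2}$ acting in the variable $G$. Apply Lemma \ref{smooth} to $Q/22$ with $t=\ln2$ and $\delta=1/(22d\nu^2)$. We get a matrix polynomial $\widehat Q(G)$, positive semidefinite for {\sl all} $G$, such that the entries of $PQ-\widehat Q$ have $L_2$ norm $\leq1/(d\nu^2)$. Its degree is $O((L\ln d)^{5/2})=O(d^{25/28}\ln^{5/2}d)$, which is $\leq D$ for large $d$.

\paragraph{3$^o$. A shift hidden from each of the two points.} Let $u$ be uniform on $\Omega$, and let $v$ be obtained from $u$ by flipping a uniformly random set of $m=\lfloor\kappa d\rfloor$ coordinates. The pair $(u,v)$ is exchangeable. Put
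$$
\rho=u^Tv=1-2m/d,\qquad\sigma=\sqrt{1-\rho^2},
$$
so that $3\kappa\leq\sigma^2\leq4\kappa$ for large $d$. Define unit vectors $p\perp v$, $q\perp u$ and a tensor $\mu$ by
$$
p=\frac{u-\rho v}{\sigma},\quad q=\frac{v-\rho u}{\sigma},\quad\mu(u,v)=-\lambda\sqrt d\;p\otimes p\otimes q\otimes q,\quad\lambda=4000.
$$
Fix $u$, and let $v,v'$ be independent samples of the second point given $u$. We claim that for large $d$
\begin{equation}\label{hide}
\bE\,|\langle\mu(u,v),\mu(u,v')\rangle|^k\leq k!\,\kappa^k,\qquad1\leq k\leq D.
\end{equation}
By symmetry, the same then holds with the roles of the two points swapped.

To verify the claim, let $\omega=q^Tq'$. Since $p=\sigma u-\rho q$,
$$
\langle\mu(u,v),\mu(u,v')\rangle=\lambda^2d\,\omega^2(\sigma^2+\rho^2\omega)^2\leq2\lambda^2d\,(16\kappa^2\omega^2+\omega^4).
$$
Further, $\omega=(v^Tv'-\rho^2)/\sigma^2=\zeta/[m(1-m/d)]$, where $\zeta+m^2/d$ is the cardinality of the intersection of the two flipped sets. Comparison with sampling with replacement \cite{Hoe} gives $\bE e^{s\zeta}\leq e^{s^2m^2/d}$ for $|s|\leq1$. Using $|\zeta|^j\leq(j/(es))^j(e^{s\zeta}+e^{-s\zeta})$ with $s^2=jd/(2m^2)$, we get
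$$
\bE|\omega|^j\leq2(j/d)^{j/2},\qquad1\leq j\leq2m^2/d.
$$
For large $d$ this applies to $j=2k$ and $j=4k$ for all $k\leq D$. Hence the $L_k$ norm of the inner product in (\ref{hide}) is at most
$$
2\lambda^2k(64\kappa^2+32k/d)\leq130\lambda^2\kappa^2k\leq\kappa k/e.
$$
Since $k!\geq(k/e)^k$, (\ref{hide}) follows.

\paragraph{4$^o$. The test functional.} Let $\Theta_{\mu,k}(G)$ be the degree $k$ Hermite component of $\exp\{\langle\mu,G\rangle-\frac12\|\mu\|_F^2\}$. By the generating function of Hermite polynomials, $\bE_G[\Theta_{\mu,k}\Theta_{\mu',k}]=\langle\mu,\mu'\rangle^k/k!$. Put $\Theta_{u,v}=\sum_{k=0}^D\Theta_{\mu(u,v),k}$. For every polynomial $f(G)$ of degree $\leq D$,
\begin{equation}\label{shift}
\bE_G[f(G)\Theta_{u,v}(G)]=\bE_Gf(G+\mu(u,v)).
\end{equation}
For a function $f(G,u,v)$ which is square integrable in $G$, let
$$
\Lambda(f)=\bE_{u,v}\bE_G[(Pf)(G,u,v)\,\Theta_{u,v}(G)].
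$$
By (\ref{hide}), whenever $|\chi(u,v)|\leq1$ we have $\|\bE_{v|u}[\chi\Theta_{\mu(u,v),k}]\|_{L_2}\leq\kappa^{k/2}$ for every $u$ and $k\leq D$. Summing over $k$, with hypercontractivity in the second case, we obtain
\begin{equation}\label{norms}
\|\bE_{u,v}[\chi\Theta_{u,v}]\|_{L_2}\leq2,\qquad\|P\,\bE_{v|u}\Theta_{u,v}\|_{L_{1+1/\kappa}}\leq\sum_k2^{-k}\kappa^{-k/2}\kappa^{k/2}\leq2.
\end{equation}
Now apply $\Lambda$ to (\ref{cert}) term by term.
\begin{itemize}
\item Self-adjointness of $P$, H\"older's inequality, (\ref{UV}) and the second bound in (\ref{norms}) give $|\Lambda(U)|\leq2/d$. Likewise $|\Lambda(V)|\leq2/d$.
\item In $\Lambda(\phi^TQ\phi)$ write $PQ=\widehat Q+(PQ-\widehat Q)$. The contribution of $\widehat Q$ is nonnegative by (\ref{shift}). By the first bound in (\ref{norms}), each of the $\nu^2$ entries of the difference contributes at most $2/(d\nu^2)$ in magnitude. So $\Lambda(\phi^TQ\phi)\geq-2/d$.
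\item The function $\bar h_G$ is a combination of $O(d^4)$ Walsh monomials. Its coefficients have $L_4$ norm $O(1)$ in $G$, since so do its values. By (\ref{prob}) and the first bound in (\ref{norms}), $|\Lambda((1-{\bf1}_\G)\bar h)|=O(d^4e^{-d/4})$.
\end{itemize}
We conclude that
\begin{equation}\label{lower}
\Lambda(\bar h)\geq-o(1),\qquad d\to\infty.
\end{equation}

\paragraph{5$^o$. Direct evaluation.} The function $\bar h_G$ is affine in $G$, and $P$ halves its linear part. Let $\tilde u,\tilde v$ be the noisy copies of $u,v$ which correspond to $P_{2\kappa}$, and put $\Delta=\tilde u-\tilde v$, $\theta=e^{-2\kappa}$. By (\ref{MG}) and (\ref{shift}),
$$
\Lambda(\bar h)=\kappa^2+\bE\|\Delta\|_2^4-\frac{\lambda}{120}\bE\big[(p^T\Delta)^2(q^T\Delta)^2\big].
$$
Given $(u,v)$, the bounded variables $\|\Delta\|_2^2$, $p^T\Delta$, $q^T\Delta$ have means $2(1-\theta^2\rho)$, $\theta\sigma$, $-\theta\sigma$ and variances $O(1/d)$. Since $1-\theta^2\rho\leq6\kappa$, $\theta^4\geq\frac12$ and $\sigma^4\geq9\kappa^2$,
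$$
\Lambda(\bar h)\leq\kappa^2\Big(1+144-\frac{9\lambda}{240}\Big)+o(1)=-5\kappa^2+o(1).
$$
For large $d$ this contradicts (\ref{lower}). \qed

\end{document}
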